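\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\usepackage[parfill]{parskip}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\renewcommand\P{\mathbb{P}}
\newcommand{\VS}{\mathsf{VS}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{The Exact Test Error of Typical Interpolating\\ Deep ReLU Networks on Sparse Boolean Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
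\noindent One explanation for the success of over-parameterized networks is that most weights which fit the training data also generalize. Sharp, rigorous versions of this idea have largely been confined to linear models. We determine the limiting distribution of test errors among interpolating ReLU networks of any fixed depth, when the weights of \emph{all} layers are drawn uniformly from the version space. The inputs are uniform on $\{-1,1\}^d$. The labels depend on a fixed number of coordinates, may be noisy, and are not separable by a low-degree polynomial. The sample size $n$ lies between two consecutive positive integer powers of $d$, away from both, and the width $N$ satisfies $n/\sqrt{Nd}\to\alpha\in(0,\infty)$, so that $N\gg n$. We prove that, with high probability, all but an $e^{-cn}$ fraction of the interpolating networks have test error close to an explicit value $\varepsilon^*(\alpha)$. This value comes from a finite-dimensional convex problem: probit regression, penalized by the norm that weight decay induces on two-layer networks. Thus volume alone produces feature learning, together with a bias usually attributed to training. Depth enters only by strengthening the penalty. For sparse parities we obtain the whole learning curve.
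\end{abstract}

\section{Introduction}

An over-parameterized network can fit its training set in many ways, and some of these fits predict very badly. Theisen, Klusowski and Mahoney \cite{TKM} proposed to study the whole distribution of test errors among interpolating classifiers, following the statistical mechanics of learning \cite{EV}. In experiments with linear and random feature models they saw this distribution concentrate at a critical value, far below the worst case. They conjectured that such concentration is general, and they named neural networks as the next class to understand. Chen and El Alaoui \cite{CE} have since proved concentration, with a large deviation principle, for linear classifiers on Gaussian mixture and logistic data at small sample-to-dimension ratio.

For networks, the claim that typical interpolators generalize is known as the volume hypothesis, and the experimental evidence is mixed \cite{VCL,Chiang,PH,PKB}. The version space is no longer convex, and its typical element may use features that depend on the data. Buzaglo et al.\ \cite{Buz} and Madhow and Wang \cite{MW} bound the error of a random interpolating network when the labels come from a narrow teacher. Their bounds allow general data, but they need at least as many samples as the width, and they do not identify the typical error. At infinite width the prior is a Gaussian process \cite{Neal,Lee}, and features are not learned at all.

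Much is known heuristically about the region in between. Closest to this paper, Rubin, Davidovich and Ringel \cite{RDR} use Chernoff bounds on the prior and variational scaling arguments to predict when Bayesian networks learn features. They predict that a two-layer ReLU network learns a parity through finitely many large neurons, and that later layers pass on the resulting spike in the kernel. This is the mechanism behind our theorem. Related work includes mean-field and statistical physics calculations \cite{Gor,NB}, large deviations for a fixed dataset under a tempered posterior \cite{PTZ}, and expansions for networks with shaped activations \cite{HJ}.

In this paper we compute the typical test error of deep ReLU networks, for labels that depend on a few coordinates of a uniform Boolean input. We work at the scale $n\asymp\sqrt{Nd}$, where every hidden layer has far more neurons than there are samples. Under Assumptions~\ref{a:scale} and~\ref{a:data} below, we prove the following.
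\begin{enumerate}
\item Test errors concentrate at every depth: all but an exponentially small fraction of interpolating networks have error near one value $\varepsilon^*$.
\item Volume acts like weight decay: the typical network classifies as the sign of $g^*$ plus Gaussian noise, where $g^*$ minimizes a probit risk penalized by the variation norm. This gives $\varepsilon^*$ exactly.
\item Good networks become abundant long before $n$ reaches $N$: for sparse parities, $\varepsilon^*$ tends to zero as $n/\sqrt{Nd}$ grows. Added depth only delays this.
\end{enumerate}
The first statement is the analogue for deep networks of the conjecture in \cite{TKM}, which was posed for fixed feature maps in the proportional regime.

Section~\ref{s:setup} sets up the model, Section~\ref{s:main} states the theorem, and Section~\ref{s:ex} works out its consequences. Section~\ref{s:disc} discusses what remains open. All proofs are in the appendix.

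\section{Interpolating Networks and a Convex Problem}\label{s:setup}

\subsection{Notation and Setup}

Let $\sigma(t)=\max(t,0)$. A network with $L\ge1$ hidden layers of width $N$ computes
\[
z^1(x)=W^1x/\sqrt d+b,\qquad z^{\ell+1}(x)=W^{\ell+1}\sigma(z^\ell(x))\quad(1\le \ell\le L),\qquad f(x)=z^{L+1}(x)\in\R .
\]
Only the first layer has biases. Under $\P$, all weights and biases are independent $\cN(0,1)$ variables. Since $f$ is positively homogeneous in its parameters, the classifier $\mathrm{sign}\,f$ has the same law as under the uniform measure on the unit sphere of parameters. Rescaling a layer does not change this law either.

Let $S_n=\{(x_i,y_i)\}_{i\le n}$ be an i.i.d.\ sample with labels in $\{-1,1\}$. The version space and the test error are
\[
\VS(S_n)=\{y_if(x_i)>0\text{ for all }i\le n\},\qquad \Er(f)=\Pr\nolimits_{x,y}(yf(x)\le0).
\]
As in \cite{TKM}, the object of study is the distribution function
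\[
R_n(\varepsilon)=\P\big(\Er(f)\le\varepsilon\mid\VS(S_n)\big).
\]

\begin{assumption}\label{a:scale}
The depth $L$, an integer $k\ge1$, and numbers $\eta,\alpha>0$ are fixed. As $d\to\infty$,
\[
d^{k+\eta}\le n\le d^{k+1-\eta},\qquad n/\sqrt{Nd}\to\alpha .
\]
\end{assumption}

\begin{assumption}\label{a:data}
The input $x$ is uniform on $\{-1,1\}^d$. The law of $y$ given $x$ is a fixed function of the vector $u\in\{-1,1\}^r$ of the first $r$ coordinates, with $r$ fixed. No nonzero function $q$ on $\{-1,1\}^r$ of degree at most $k$ satisfies $yq(u)\ge0$ almost surely.
\end{assumption}

The last condition holds if $0<\Pr(y=1\mid u)<1$ for all $u$. It also holds for a noiseless parity of more than $k$ bits, since then $\E[yq(u)]=0$.

\subsection{The Convex Problem}

The ReLU correlation map \cite{CS} and its derivative are
\[
\kappa(\rho)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{\pi},\qquad \kappa'(\rho)=\frac12+\frac{\arcsin\rho}{\pi}.
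\]
Put $\kappa_1(t)=(1+t)/2$, $\kappa_{\ell+1}=\kappa\circ\kappa_\ell$ and $\rho_\ell=\kappa_\ell(0)$. The architecture enters through three constants:
\begin{equation}\label{e:const}
\nu^2=1-\sum_{j=0}^k\frac{\kappa_{L+1}^{(j)}(0)}{j!},\qquad \chi=\prod_{\ell=2}^L\kappa'(\rho_\ell),\qquad \mu=\frac{\nu}{\alpha\sqrt\chi}.
\end{equation}
Here $\nu^2>0$ is the mass of the infinite-width kernel above degree $k$. The factor $\chi$, equal to $1$ when $L=1$, measures how much of a first-layer feature reaches the output.

For $g:\{-1,1\}^r\to\R$, define
\[
\|g\|_\cV=\inf\Big\{\sum_a|c_a|\ :\ g(u)=q(u)+\sum_ac_a\,\sigma(\theta_a^\top u+b_a),\ \ |\theta_a|=1,\ b_a\in\R,\ \deg q\le k\Big\},
\]
where the sums are finite. This is the variation norm \cite{Bach,OWSS}, taken modulo polynomials of degree $k$. If the constraint $|\theta_a|=1$ is dropped, it equals the infimum of the weight decay cost $\frac12\sum_a(c_a^2+|\theta_a|^2)$.

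\begin{definition}
Let $\Phi$ be the standard normal distribution function. Let $g^*$ be the minimizer of
\begin{equation}\label{e:F}
F(g)=\E\big[-\log\Phi(y\,g(u))\big]+\mu\|g\|_\cV ,
\end{equation}
and set $\varepsilon^*=\E\,\Phi(-y\,g^*(u))$.
\end{definition}

The minimizer exists and is unique under Assumption~\ref{a:data}; see Appendix~\ref{s:exp}.

\section{Characterizing the Distribution of Test Errors}\label{s:main}

\begin{theorem}\label{t:main}
Under Assumptions~\ref{a:scale} and~\ref{a:data}, the following hold as $d\to\infty$.
\begin{enumerate}
\item[(i)] For every $t>0$ there is $c>0$ such that, with probability tending to one over $S_n$,
\[
R_n(\varepsilon^*-t)\le e^{-cn}\qquad\text{and}\qquad R_n(\varepsilon^*+t)\ge1-e^{-cn}.
\]
\item[(ii)] $-\frac1n\log\P(\VS(S_n))\to F(g^*)$ in probability.
\item[(iii)] $\E_x\big|\P(f(x)>0\mid\VS(S_n))-\Phi(g^*(u))\big|\to0$ in probability.
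\end{enumerate}
\end{theorem}

The terms of \eqref{e:F} arise as follows. On $n$ points, the infinite-width kernel splits into a polynomial part of degree $k$ and a part close to $\nu^2I$, as in kernel regression \cite{GMMM,MMM}. The polynomial part has $o(n)$ degrees of freedom, so it is free at our scale. The other part acts as independent noise on each point. A signal $\nu g$ therefore fits a label with probability $\Phi(yg)$.

Any further signal must come from the hidden layers. A first-layer neuron equal to $t\sigma(\theta^\top u+b)$ costs $t^2d/2$ in log-volume. Giving this feature the coefficient $\nu c$ at the output costs a further $\nu^2c^2N/(2\chi t^2)$. The best $t$ makes the sum $|c|\nu\sqrt{Nd/\chi}\sim n\mu|c|$.

This construction bounds the volume from below. The main work is to show that no other arrangement of the weights, in any layer, does better. Since the version space has volume $e^{-\Theta(n)}$, we must control the layers on events that rare, where they are not close to their infinite-width limits. We use a matrix norm that is submultiplicative for entrywise products. In this norm the layer-to-layer map of kernels is linear up to a negligible error, outside an event of probability $O(e^{-n\log d})$. A dual solution of \eqref{e:F} can then be carried backwards through the network, one layer at a time (Proposition~\ref{p:exp}).

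\section{Parities, Depth and Label Noise}\label{s:ex}

\textbf{The learning curve for parities.} Here the convex problem has a single unknown.

\begin{corollary}\label{c:par}
Let Assumption~\ref{a:scale} hold and let $y=u_1\cdots u_r$ with $r>k$. Put $\alpha_c=\nu\sqrt{\pi/(2\chi)}\,\|u_1\cdots u_r\|_\cV$. If $\alpha\le\alpha_c$, then $\varepsilon^*=1/2$. If $\alpha>\alpha_c$, then $\varepsilon^*=\Phi(-t)$, where $t>0$ solves
\[
\frac{\Phi'(t)}{\Phi(t)}=\sqrt{\frac2\pi}\,\frac{\alpha_c}{\alpha},
\]
and the test error of the majority vote over the version space tends to zero in probability. As $\alpha\to\infty$, $\varepsilon^*\sim\alpha_c/(\alpha\sqrt{\pi\log\alpha})$. For $r=2$ and $k=1$, $\alpha_c=2\nu\sqrt{\pi/\chi}$.
\end{corollary}

For the parity of two bits and one hidden layer, $\alpha_c=2(\pi/3-\sqrt3/2)^{1/2}\approx0.85$. With two hidden layers, $\alpha_c\approx1.19$. The parity is orthogonal to every polynomial of degree $k$, so all improvement over chance comes from learned features.

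\textbf{Depth and noise.} For fixed $k$, all depths share one learning curve, up to a rescaling of $\alpha$.

\begin{corollary}\label{c:depth}
Under Assumptions~\ref{a:scale} and~\ref{a:data}, $\varepsilon^*$ depends on $L$ and $\alpha$ only through $\mu$, and $\mu$ is strictly increasing in $L$. If $P(u)=\Pr(y=1\mid u)$ lies in $(0,1)$ for all $u$, then $\varepsilon^*\to2\E[P(u)(1-P(u))]$ as $\alpha\to\infty$.
\end{corollary}

So a deeper network needs more samples to reach the same typical error on a parity. This agrees with the adverse effect of depth reported in \cite{PH}. With noisy labels, the limiting error is at most twice the Bayes error.

\textbf{Bad networks still exist.} The neuron $\sigma(x_i^\top x-d+1)$ vanishes on the cube except at $x_i$, and the training inputs are distinct with high probability. Since $N\ge n+2^r$, the first layer can compute any function of $u$ and correct it on the training set. Later layers can copy the result. For a parity, the version space therefore contains networks with test error $0$ and networks with test error $1-o(1)$, at every $\alpha$. The best and worst cases show nothing of the curve in Corollary~\ref{c:par}.

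\section{Discussion and Conclusion}\label{s:disc}

For the tasks studied here, a deep network drawn uniformly from the version space has a predictable test error. Its bias is given by the variation norm, which also describes two-layer networks trained by gradient flow on the logistic loss \cite{CB}. The strength of the bias is proportional to $\sqrt{Nd}/n$. Volume can therefore account for feature learning, but the number of samples it needs grows as the square root of the width.

\textbf{More general data.} The proof uses the isotropy of the cube, and the independence of the relevant coordinates from the others. We expect a similar formula for Gaussian inputs with a low-dimensional target. When $n\asymp d^k$, the polynomial part has a cost of order $n$, and \eqref{e:F} must change.

\textbf{Features in later layers.} At our scale the cheapest place to build a feature is the first layer, which is why a two-layer norm appears at every depth. For narrower networks, features composed across several layers should become affordable. The corresponding variational problem need not be convex, and we do not know whether test errors still concentrate.

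\appendix
\section{Technical Results}

We adjoin $n$ independent test points to $S_n$ and work with all $p=2n$ points. Put $m=n/d$, so that
\[
m\ge d^\eta,\qquad N\asymp nm .
\]
All statements are for large $d$, and the constants $c,C>0$ do not depend on $d$. The symbol $\delta$ stands for a quantity $d^{-c}$, and $\Lambda$ for a quantity $(\log d)^C$. Both may increase from one occurrence to the next; for instance, we replace $\delta\Lambda$ by $\delta$ and $\Lambda$ by $\delta\sqrt m$. A subscript fixes a value. An event is \emph{overwhelming} if it fails with probability $O(e^{-n\log d})$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_{\psi_2}$, $\|\cdot\|_{\psi_1}$ for the sub-Gaussian and sub-exponential norms. Scalar functions act entrywise, and $\circ$ is now the entrywise product. We often use Schur's theorem that $A\circ B\succeq0$ when $A,B\succeq0$.

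\subsection{The sample and a matrix norm}

Let $X$ be the $p\times d$ input matrix, and put $T=XX^\top/d$, $J=\one\one^\top$ and $\Pi=I-J/p$. For $A\subseteq[d]$, let $x^A$ be the product of the coordinates in $A$. Define
\[
(Q_j)_{ii'}=\binom dj^{-1}\sum_{|A|=j}x_i^Ax_{i'}^A,\qquad \Gamma=I+\sum_{j=0}^kQ_j .
\]
Thus $Q_0=J$ and $Q_1=T$. Put $|v|_\Gamma^2=v^\top\Gamma v$, which is at least $|v|^2+\ip v\one^2$. For symmetric $A$, let $\|A\|_\Gamma$ be the least $a$ with $-a\Gamma\preceq A\preceq a\Gamma$. We write $O_\Gamma(\delta)$ for a matrix with $\|\cdot\|_\Gamma\le\delta$.

\begin{lemma}\label{l:data}
With probability tending to one, the following hold.
\begin{enumerate}
\item[(a)] $|T_{ii'}|\le d^{-1/3}$ for $i\ne i'$, and $\|X_\cI\|^2\le C(d+|\cI|\log n)$ for every set $\cI$ of rows.
\item[(b)] $\|Q_j\|\le Cn/d^j$ for $j\le k$, and $\|Q_j-I\|\le\delta$ for $k<j\le3k+6$.
\item[(c)] $\|A\circ B\|_\Gamma\le C\|A\|_\Gamma\|B\|_\Gamma$ for all symmetric $A,B$.
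\item[(d)] If $a_j\ge0$ and $\sum_ja_j\le1$, then $\sum_ja_jT^{\circ j}=\sum_{j\le k}a_jQ_j+\big(\sum_{j>k}a_j\big)I+O_\Gamma(\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Hoeffding's inequality, the usual norm bound for sub-Gaussian matrices, and union bounds.

For (b), the vectors $(x_i^A)_{|A|=j}$ are independent, isotropic and of constant length. For $j\le k$, apply the matrix Chernoff bound. For $j>k$, \cite[Theorem 5.62]{Ver} gives
\[
\E\|Q_j-I\|\le C\Big(\log p\cdot\E\max_i\sum_{i'\ne i}(Q_j)_{ii'}^2\Big)^{1/2}.
\]
By hypercontractivity on the cube, the right side is at most $\Lambda\sqrt{p/d^j}\le\delta$.

For (c), $Q_i\circ Q_j$ is a convex combination of $Q_0,\dots,Q_{i+j}$, so (b) gives $\Gamma\circ\Gamma\preceq C\Gamma$. If $\|A\|_\Gamma,\|B\|_\Gamma\le1$, then
\[
2(\Gamma\circ\Gamma\pm A\circ B)=(\Gamma+A)\circ(\Gamma\pm B)+(\Gamma-A)\circ(\Gamma\mp B)\succeq0 .
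\]

For (d), if $j\le3k+6$, then $T^{\circ j}$ is a convex combination of $Q_0,\dots,Q_j$ with weight $1-O(1/d)$ on $Q_j$. For larger $j$, part (a) gives $\|T^{\circ j}-I\|\le pd^{-k-2}$.
\end{proof}

From now on the sample lies in this event, which is invariant under permutations of the $p$ points. In particular $\|X\|\le C\sqrt n$, $\|T\|\le Cm$ and $\Gamma\preceq J+CmI$.

Let $\bar K_\ell=\kappa_\ell(T)$. The Taylor coefficients of $\kappa_\ell$ at zero are nonnegative and sum to one. For $\ell\ge2$ they are all positive, because $\kappa$ has a positive linear coefficient and infinitely many other positive ones. By Lemma~\ref{l:data}(d),
\begin{equation}\label{e:equiv}
c\Gamma\preceq\bar K_\ell\preceq C\Gamma\qquad(\ell\ge2).
\end{equation}
The linear coefficient of $\kappa_\ell$ is $\gamma_\ell=\frac12\prod_{j<\ell}\kappa'(\rho_j)$. Also $\frac12=\rho_1<\rho_2<\dots<1$.

\subsection{Linearizing the map between layers}

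Given the earlier layers, the neurons of layer $\ell$ are i.i.d.\ centered Gaussian vectors in $\R^p$. Let $K_\ell$ be their correlation matrix, so that $K_1=\bar K_1$. Multiplying all pre-activations at one input by a positive number changes neither later correlation matrices nor the sign of the output. We may therefore generate the layers as follows. Given $K_\ell$, draw $z_1,\dots,z_N$ independently from $\cN(0,K_\ell)$, and set
\begin{equation}\label{e:chain}
\tilde K_{\ell+1}=\frac2N\sum_{j=1}^N\sigma(z_j)\sigma(z_j)^\top,\qquad K_{\ell+1}=\tilde K_{\ell+1}\circ ww^\top,\qquad w_i=(\tilde K_{\ell+1})_{ii}^{-1/2}.
\end{equation}
Then $\E[\tilde K_{\ell+1}\mid K_\ell]=\kappa(K_\ell)$, and the outputs have the signs of a $\cN(0,K_{L+1})$ vector. A vanishing diagonal entry is part of the exceptional event of Lemma~\ref{l:layer}.

Call $\bar K_1$ the only $1$-regular matrix. For $\ell\ge2$, call a correlation matrix $K$ \emph{$\ell$-regular} if
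\[
-\delta\Gamma\preceq K-\bar K_\ell\preceq\delta\Gamma+\Lambda I .
\]
The values of $\delta$ and $\Lambda$ here are fixed successively in $\ell$ by Lemma~\ref{l:layer}. The term $\Lambda I$ leaves room for learned features. All bounds below are uniform over regular matrices.

\begin{lemma}\label{l:reg}
Let $K$ be $\ell$-regular, $\Delta=K-\bar K_\ell$ and $M_\ell=\kappa'(\bar K_\ell)$.
\begin{enumerate}
\item[(a)] $K=\rho J+\gamma T+H$, where $|\rho-\rho_\ell|\le\delta$, $0<\gamma\le\gamma_\ell$ and $0\preceq H\preceq\delta(J+mI)$. If $\ell=1$ then $H=0$. Otherwise $H$ has constant diagonal, at least $c$. The matrix $G=\gamma T+H$ has $\|G\|\le\delta n$.
\item[(b)] Write $z\sim\cN(0,K)$ as $b\one+z'$, with $b\sim\cN(0,\rho)$ and $z'\sim\cN(0,G)$ independent. For any $\psi:\R\to\R$ of polynomial growth, and any coordinate $z(i)$ of $z$,
\[
\E[\psi(z)\psi(z)^\top\mid b]\preceq\Lambda\,\E[\psi(z(i))^2\mid b]\,\Gamma .
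\]
\item[(c)] $\kappa(K)=\bar K_{\ell+1}+M_\ell\circ\Delta+O_\Gamma(\delta)$. Moreover,
\[
\kappa'(\rho_\ell)\Delta-\delta\Gamma\preceq\kappa(K)-\bar K_{\ell+1}\preceq\delta\Gamma+\Lambda I .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $E=\Delta+\delta\Gamma$ is positive semidefinite with diagonal $(k+2)\delta$. So all entries of $\Delta$ are $O(\delta)$, and the off-diagonal entries of $K$ and $\bar K_\ell$ are $\rho_\ell+O(\delta)$.

(a) The case $\ell=1$ is immediate. For $\ell\ge2$, \eqref{e:equiv} gives $K\succeq(1-\delta)\bar K_\ell\succeq(1-\delta)(\rho_\ell J+\gamma_\ell T)$, which defines $\rho$ and $\gamma$. By Lemma~\ref{l:data}(b,d),
\[
H\preceq\delta\Gamma+\Lambda I+\sum_{2\le j\le k}Q_j\preceq\delta(J+mI).
\]
Its diagonal is at least $1-\rho_\ell-\gamma_\ell>0$.

(b) Let $G_0=G/(1-\rho)$, which has unit diagonal and off-diagonal entries $O(\delta)$. The Hermite expansion writes the left side as $\sum_j\psi_j(b)^2G_0^{\circ j}$, where $\sum_j\psi_j(b)^2=\E[\psi(z(i))^2\mid b]$. For $j$ above a constant, summing rows gives $\|G_0^{\circ j}\|\le2$. For smaller $j$, Lemma~\ref{l:data}(c) gives $\|G_0^{\circ j}\|_\Gamma\le\Lambda$.

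(c) Although $\|\Delta\|_\Gamma$ can be as large as $\Lambda$, the entrywise square of $\Delta$ is small. Indeed,
\[
0\preceq E\circ E\preceq(2\delta\Gamma+\Lambda I)\circ E,\qquad I\circ E=(k+2)\delta I .
\]
With Lemma~\ref{l:data}(c), this gives $\|E\circ E\|_\Gamma\le\delta$, and hence $\|\Delta\circ\Delta\|_\Gamma\le\delta$.

Let $P$ be the Taylor polynomial of $\kappa$ at $\rho_\ell$. Take its degree to be a constant so large that $|\kappa-P|$ and $|\kappa'-P'|$ are at most $1/(pd)$ on the off-diagonal entries. Since $\Delta$ has zero diagonal,
\[
\kappa(K)-\kappa(\bar K_\ell)-M_\ell\circ\Delta=\sum_{j\ge2}\frac{P^{(j)}(\bar K_\ell)}{j!}\circ\Delta^{\circ j}+O_\Gamma(\delta)=O_\Gamma(\delta).
\]
The last step uses Lemma~\ref{l:data}(c), since every term contains the factor $\Delta\circ\Delta$.

Finally, $M_\ell$ is a power series in $T$ with nonnegative coefficients summing to one, and with constant term $\kappa'(\rho_\ell)J$. Hence $(M_\ell-\kappa'(\rho_\ell)J)\circ E\succeq0$ and $M_\ell\circ\Delta\preceq\delta M_\ell\circ\Gamma+\Lambda I$. As $M_\ell\circ\Gamma\preceq C\Gamma$, both bounds follow.
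\end{proof}

\subsection{One neuron}

For $v\in\R^p$, $b\in\R$ and $\theta\in\R^d$, put $h_v(b,\theta)=\sum_iv_i\sigma(b+\theta^\top x_i)$. Below, $\E_\xi$ averages over an independent scalar $\xi\sim\cN(0,1)$.

\begin{lemma}\label{l:neuron}
Let $K$ be $\ell$-regular, $z\sim\cN(0,K)$ and $v\in\R^p$.
\begin{enumerate}
\item[(a)] $\|\ip v{\sigma(z)}\|_{\psi_2}+\|\ip v{\sigma(z)^2}\|_{\psi_1}\le C(|\ip v\one|+\sqrt m\,|v|)$.
\item[(b)] $\|\ip v{\sigma(z)}\|_{\psi_1}\le\delta\sqrt m\,|v|_\Gamma$.
\item[(c)] There are $\theta\sim\cN(0,\gamma I_d/d)$, a scalar $b'$ independent of $\theta$, and a number $\tau$, such that
\[
\|\ip v{\sigma(z)}-\E_\xi h_v(b'+\tau\xi,\theta)\|_{\psi_2}\le\delta\sqrt m\,|v| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The covariance has an eigenvalue of order $n$ near the constant direction, so we first condition on that direction. Let $e\sim\cN(0,A)$, where $A$ has constant diagonal $a_0\le1$. Let $\bar e$ be the average of the coordinates, and suppose $\tau^2:=a_0-\mathrm{Var}(\bar e)\ge c$. Regress $e$ on $\omega=\bar e/\mathrm{sd}(\bar e)$:
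\[
e=\beta\omega+\zeta,\qquad \beta=A\one/\sqrt{\one^\top A\one},\qquad Z:=\mathrm{Cov}(\zeta)=A-\beta\beta^\top .
\]
(Take $\beta=0$ if $\bar e=0$.) Then $\zeta$ is independent of $\omega$ and orthogonal to $\one$, so $Z\preceq\Pi A\Pi$. If $\bar\beta$ is the average of the $\beta_i$, then $\bar e=\bar\beta\omega$, and the standard deviation of $\zeta_i$ is within $C|\beta_i-\bar\beta|$ of $\tau$. By Cauchy--Schwarz, for any fixed $a\in\R^p$,
\begin{equation}\label{e:mean}
\big|\E[\ip v{\sigma(a+e)}\mid\omega]-\E_\xi\ip v{\sigma(a+(\bar e+\tau\xi)\one)}\big|\le C|v|\,|\Pi\beta|\,(1+|\omega|).
\end{equation}
For $a=0$ the same holds for $\sigma^2$, with $(1+|\omega|)^2$ on the right. The Gaussian $L^q$ Poincar\'e inequality \cite{Pis} gives, for locally Lipschitz $\Psi$ and $q\ge2$,
\begin{equation}\label{e:poin}
\|\Psi(e)-\E[\Psi(e)\mid\omega]\|_{L^q}\le C\sqrt q\,\big\||Z^{1/2}\nabla\Psi(e)|\big\|_{L^q}.
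\end{equation}

(c) By Lemma~\ref{l:reg}(a), $z=b\one+X\theta+e$ with independent terms and $e\sim\cN(0,H)$. If $\ell=1$, take $b'=b$ and $\tau=0$. Otherwise use $A=H$, for which $\mathrm{Var}(\bar e)\le\delta$. Both $\|Z\|$ and $|\Pi\beta|^2$ are at most $\|\Pi H\Pi\|\le\delta m$. Apply \eqref{e:mean} and \eqref{e:poin} given $(b,\theta)$, with $b'=b+\bar e$.

(a) Now use $A=K$, for which $\mathrm{Var}(\bar e)=\rho_\ell+O(\delta)$. Here $Z\preceq\Pi T\Pi+\delta mI$, so $\|Z\|\le Cm$. Also
\[
|\Pi K\one|^2=|\Pi G\one|^2\le\|\Pi G\Pi\|\,\one^\top G\one\le\delta mp^2,\qquad \one^\top K\one\ge cp^2,
\]
so $|\Pi\beta|^2\le\delta m$. Apply \eqref{e:mean} with $a=0$, and \eqref{e:poin}. For $\sigma^2$, also use $\||v\circ z|\|_{L^q}\le C\sqrt q|v|$.

(b) Keep $A=K$ and assume $|v|_\Gamma=1$. By \eqref{e:mean}, the conditional mean has $\psi_2$ norm at most $\delta\sqrt m$. By \eqref{e:poin}, it suffices to prove
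\begin{equation}\label{e:grad}
\big\||Z^{1/2}(v\circ\ind\{z>0\})|\big\|_{\psi_2}\le\delta\sqrt m .
\end{equation}
Fix $\delta_0$ with $\|G\|\le\delta_0n$, and put $\epsilon=\delta_0^{1/8}$. The set $\cI=\{i:|v_i|>1/(\epsilon\sqrt n)\}$ has at most $\epsilon^2n$ elements. For a unit vector $a$ supported on $\cI$,
\[
|X^\top\Pi a|\le\|X_\cI\|+\|X\|\sqrt{|\cI|/p}\le\delta\sqrt n,
\]
and so $|Z^{1/2}a|\le\delta\sqrt m$. Let $v'$ be $v$ with the coordinates in $\cI$ set to zero. For every $a\in[0,1]^p$, replacing $v$ by $v'$ changes $|Z^{1/2}(v\circ a)|$ by at most $\delta\sqrt m$.

Choose $\epsilon^{-1}$-Lipschitz functions $\psi,\psi_0:\R\to[0,1]$ such that $|\ind\{t>0\}-\psi(t)|\le\psi_0(t)$ and $\psi_0$ vanishes outside $[-2\epsilon,2\epsilon]$. The variable in \eqref{e:grad} is at most $U_1+U_2+\delta\sqrt m$, where
\[
U_1=|Z^{1/2}(v'\circ\psi(z))|,\qquad U_2=C\sqrt m\,|v'\circ\psi_0(z)| .
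\]
Write $z=b\one+z'$ as in Lemma~\ref{l:reg}(b), and condition on $b$. As functions of the standard Gaussian vector generating $z'$, both $U_1$ and $U_2$ are Lipschitz with constant
\[
C\sqrt m\,|v'|_\infty\,\epsilon^{-1}\|G\|^{1/2}\le C\delta_0^{1/4}\sqrt m .
\]
The coordinates of $z'$ have bounded densities, so $\E[U_2\mid b]\le C\sqrt{m\epsilon}$. Since $Z\preceq K\preceq\Lambda\Gamma$, Lemmas~\ref{l:reg}(b) and~\ref{l:data}(c) give
\[
\E\big[|Z^{1/2}(v\circ\psi(z))|^2\mid b\big]=v^\top\big(Z\circ\E[\psi(z)\psi(z)^\top\mid b]\big)v\le\Lambda .
\]
Thus $\E[U_1\mid b]\le\delta\sqrt m$. Gaussian concentration now gives \eqref{e:grad}.
\end{proof}

\subsection{One layer}

We use the following fact twice. Suppose $Y\ge0$, $\E e^{(1+c)Y}\le C$, and $\Pr(Y>\delta)$ decays faster than every power of $d$. Then
\begin{equation}\label{e:star}
\log\E e^Y\le(1+\delta)\E Y+1/N .
\end{equation}
Indeed, $e^Y\le1+(1+\delta)Y$ when $Y\le\delta$, and H\"older's inequality bounds the rest.

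\begin{lemma}\label{l:layer}
Given an $\ell$-regular $K_\ell$, it is overwhelming that
\[
-\delta\Gamma\preceq\tilde K_{\ell+1}-\kappa(K_\ell)\preceq\delta\Gamma+\Lambda I\qquad\text{and}\qquad K_{\ell+1}=\tilde K_{\ell+1}+O_\Gamma(\delta).
\]
In that case $K_{\ell+1}$ is $(\ell+1)$-regular, and
\begin{equation}\label{e:prop}
K_{\ell+1}-\bar K_{\ell+1}\succeq\kappa'(\rho_\ell)(K_\ell-\bar K_\ell)-\delta\Gamma .
\end{equation}
\end{lemma}

\begin{proof}
The last two claims follow from the first two and Lemma~\ref{l:reg}(c). Write $\tilde K=\tilde K_{\ell+1}$. Its diagonal lies in $[1/2,2]$ except with probability $2pe^{-cN}$, and then $\|\tilde K\|\le2p$. It therefore suffices to bound quadratic forms on a $1/(pd)$-net of $\{|v|_\Gamma=1\}$. Such a net has at most $e^{Cn\log d}$ points.

Fix $v$ in the net and let $h=\sqrt2\ip v{\sigma(z)}$. Then $v^\top\tilde Kv$ is an average of $N$ copies of $h^2$. By Lemma~\ref{l:reg}(c) and \eqref{e:equiv}, $c\le\E h^2\le\Lambda$. By Lemma~\ref{l:neuron}(b), we can fix $\delta_1\ge m^{-1/2}$ with $\|h\|_{\psi_1}\le\delta_1^2\sqrt m$. Thus $\Pr(h^2>\delta_1^2m)\le2e^{-c/\delta_1}$.

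\emph{Lower bound.} As in \cite{Oli}, we use that averages of nonnegative variables have sub-Gaussian lower tails. The variable $V=\min(h^2,\delta_1^2m)$ has $\E V\ge\E h^2-1/d$. The average of $N$ copies is below $(1-\sqrt{\delta_1})\E V$ with probability at most
\[
\exp\Big(-\frac{N\delta_1(\E V)^2}{2\E V^2}\Big)\le e^{-cn/\delta_1}.
\]
This survives the union bound over the net.

\emph{Upper bound.} Put $Y=h^2/(C_0m(|v|^2+\delta_1))$. For large $C_0$, Lemma~\ref{l:neuron}(a) gives $\E e^{2Y}\le C$, so \eqref{e:star} applies. Let $C_1$ be large. By Markov's inequality, except with probability $e^{1-C_1n\log d}$,
\[
v^\top\tilde Kv\le(1+\delta)\E h^2+\frac{C_0C_1nm\log d}{N}(|v|^2+\delta_1)\le\E h^2+\delta+\Lambda|v|^2 .
\]

\emph{Normalization.} Let $a_i=\tilde K_{ii}-1$. Then $\ip va$ is an average of $N$ copies of $V'=2\ip v{\sigma(z)^2}-\ip v\one$. This variable is centered. Its variance is at most $\Lambda$ by Lemma~\ref{l:reg}(b), and its $\psi_1$ norm is at most $C\sqrt m$ by Lemma~\ref{l:neuron}(a). For $t=1/(\sqrt m\log d)$, splitting at $|V'|=C\sqrt m\log d$ gives
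\[
\E e^{\pm tV'}\le1+t^2\,\E[V'^2e^{t|V'|}]\le1+\Lambda t^2 .
\]
Hence $\Pr(|\ip va|>m^{-1/4})\le2\exp(-cnm^{1/4}/\log d)$. By a union bound, it is overwhelming that the dual norm $|a|_*=\sup_{|v|_\Gamma=1}\ip va$ is at most $\delta$.

Since $|a|_*^2=\|aa^\top\|_\Gamma$, Lemma~\ref{l:data}(c) gives $|a\circ a'|_*\le C|a|_*|a'|_*$ for all vectors $a,a'$. The binomial series for $w=(\one+a)^{-1/2}$ then gives $|w-\one|_*\le\delta$. As $|\one|_*\le1$, we get $ww^\top=J+O_\Gamma(\delta)$. One more use of Lemma~\ref{l:data}(c) yields $\tilde K\circ ww^\top=\tilde K+O_\Gamma(\delta)$.
\end{proof}

Let $\cG$ be the overwhelming event that the conclusions of Lemma~\ref{l:layer} hold for all $\ell\le L$. Put $\nu_n^2=\nu^2-1/\log d$. On $\cG$, Lemma~\ref{l:data}(d) shows that
\[
\Sigma=K_{L+1}/\nu_n^2-I\succeq0 .
\]
So on $\cG$ we may generate the signs of the outputs as those of
\begin{equation}\label{e:split}
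s+\boldsymbol\xi,\qquad s\sim\cN(0,\Sigma),\quad\boldsymbol\xi\sim\cN(0,I_p),
\end{equation}
where $\boldsymbol\xi$ is independent of $s$ and of the hidden layers.

\subsection{The dual solution and its exponential moment}\label{s:exp}

The seminorm $\|\cdot\|_\cV$ is finite, since $\sigma(u_0^\top u-r+1)$ is the indicator of the vertex $u_0$. It vanishes only on polynomials of degree at most $k$, since the neurons $\sigma(\theta^\top u+b)$ with $|\theta|=1$ form a bounded set modulo affine functions. By Assumption~\ref{a:data}, the strictly convex function $F$ tends to infinity along every ray. So it has a unique minimizer $g^*$. Define
\[
\lambda(u,y)=y\,\frac{\Phi'(yg^*(u))}{\Phi(yg^*(u))}.
\]
The optimality condition says that $\E[\lambda g]\le\mu\|g\|_\cV$ for all $g$, with equality at $g^*$. Let $\theta_{[r]}$ denote the first $r$ coordinates of $\theta\in\R^d$. Conditioning on the other coordinates of $x$, we obtain
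\begin{equation}\label{e:kkt}
\E[\lambda x^A]=0\ \ (|A|\le k),\qquad |\E[\lambda\,\sigma(b+\theta^\top x)]|\le\mu|\theta_{[r]}|,\qquad \E[\lambda g^*]=\mu\|g^*\|_\cV .
\end{equation}

\begin{lemma}\label{l:dual}
Let $\cI$ be $[n]$ or $[p]$. There is a vector $\lambda^\cI\in\R^p$, supported on $\cI$ and equivariant under permutations of $\cI$, such that with probability tending to one:
\begin{enumerate}
\item[(a)] $|\lambda^\cI_i-\frac n{|\cI|}\lambda(u_i,y_i)|\le\delta$ for $i\in\cI$, and $Q_j\lambda^\cI=0$ for $j\le k$;
\item[(b)] for every $b$, the map $\theta\mapsto h_{\lambda^\cI}(b,\theta)-n\E[\lambda\,\sigma(b+\theta^\top x)]$ is $\delta n$-Lipschitz.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda^0_i=\frac n{|\cI|}\lambda(u_i,y_i)$ for $i\in\cI$. Let $\Psi=(x_i^A)_{i\in\cI,|A|\le k}$, which has $D=O(d^k)$ columns. By \eqref{e:kkt}, $\E|\Psi^\top\lambda^0|^2\le CnD$.

By hypercontractivity, a polynomial of degree at most $k$ with unit $L^2$ norm has $L^1$ norm at least $c$. By symmetrization and contraction, the expected uniform deviation of its empirical $L^1$ norm is $O(\sqrt{D/n})$. So, with probability tending to one, $|\Psi a|_1\ge cn|a|$ for all $a$. Duality then gives
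\[
\min\{|e|_\infty:\Psi^\top e=\Psi^\top\lambda^0\}=\sup_{a\ne0}\frac{\ip{\Psi^\top\lambda^0}a}{|\Psi a|_1}\le\delta .
\]
Take the minimizer $e$ of least Euclidean norm, and set $\lambda^\cI=\lambda^0-e$. This proves (a).

For (b), the gradient of $h_v$ in $\theta$ is $\sum_iv_ix_i\ind\{b+\theta^\top x_i>0\}$. The contribution of $e$ is at most $\|X\||e|\le\delta n$. For $\lambda^0$, symmetrize with Gaussian multipliers. Halfspaces cut out at most $(p+1)^{d+1}$ subsets of the sample. For each subset, the norm of the symmetrized sum has mean at most $C\sqrt{nd}$ and is $C\|X\|$-Lipschitz in the multipliers. The expected supremum over $(b,\theta)$ of the deviation of the gradient is therefore at most $C\sqrt{nd\log n}\le\delta n$.
\end{proof}

We now also assume that the sample satisfies Lemma~\ref{l:dual}.

\begin{proposition}\label{p:exp}
Let $v=a_1\lambda^{[n]}+a_2\lambda^{[p]}$, where $a_1,a_2$ are fixed and $a=a_1+a_2$ satisfies $|a|<1$. Then
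\[
\E\big[\ind_\cG\,e^{\ip vs}\big]\le e^{o(n)} .
\]
\end{proposition}

\begin{proof}
We have $|v|_\infty\le C$, $|v|_\Gamma^2=|v|^2\le Cn$ and $v^\top\bar K_{L+1}v=\nu^2|v|^2+o(n)$. Put $B_L=vv^\top/\nu_n^2$. After integrating out $s$, it remains to prove
\begin{equation}\label{e:goal}
\E\big[\ind_\cG\exp\big(\tfrac12\ip{B_L}{K_{L+1}-\bar K_{L+1}}\big)\big]\le e^{o(n)} .
\end{equation}
Define $B_{\ell-1}=B_\ell\circ M_\ell$ and $\chi_\ell=\prod_{j=\ell+1}^L\kappa'(\rho_j)$. Then
\[
\nu_n^2B_\ell=\chi_\ell vv^\top+vv^\top\circ M',
\]
where $M'$ is a power series in $T$ with no constant term and with nonnegative coefficients of sum at most one. Schur's theorem gives $\|T^{\circ j}\|\le\|T\|$ for $j\ge1$, so $\|M'\|\le Cm$. Also $B_\ell\succeq0$, and $\ip{B_\ell}\Gamma\le Cn$ by Lemma~\ref{l:data}(c,d). An error $O_\Gamma(\delta)$ therefore contributes $o(n)$ when paired with $B_\ell$.

Fix an $\ell$-regular $K_\ell$. Then $\frac12\ip{B_\ell}{\tilde K_{\ell+1}}$ is a sum of $N$ independent copies of
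\[
Y=\frac{\chi_\ell\ip v{\sigma(z)}^2}{\nu_n^2N}+U^2,\qquad U=\frac{|M'^{1/2}(v\circ\sigma(z))|}{\nu_n\sqrt N}.
\]
We check the hypotheses of \eqref{e:star}.

\emph{The variable $Y$ is usually small.} Write $z=b\one+z'$. Lemma~\ref{l:reg}(b) gives $\E[U^2\mid b]\le\Lambda(1+b^2)n/N$. Given $b$, the variable $U$ is a Lipschitz function of a standard Gaussian vector, with constant $C(m\|G\|/N)^{1/2}\le\delta$. So $\|U\|_{\psi_2}\le\delta$. By Lemma~\ref{l:neuron}(b), $\|\ip v{\sigma(z)}\|_{\psi_1}\le\delta\sqrt N$. Hence $\Pr(Y>\delta)$ decays faster than every power of $d$.

\emph{It has an exponential moment.} Let $\theta\sim\cN(0,\gamma I_d/d)$. For fixed $b$, the variable
\[
h_v(b,\theta)-an\,\E_{x,y}[\lambda\,\sigma(b+\theta^\top x)]
\]
is centered. This is because $\theta^\top x$ has the same law for every $x$ in the cube, while $\ip v\one=0$ and $\E\lambda=0$. By Lemma~\ref{l:dual}(b), its $\psi_2$ norm is at most $\delta n/\sqrt d\le\delta\sqrt N$, uniformly in $b$. Together with Lemma~\ref{l:neuron}(c), Jensen's inequality and \eqref{e:kkt}, this gives
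\[
\sqrt Y\le\frac{\sqrt{\chi_\ell}\,|a|\mu n}{\nu_n\sqrt N}\,|\theta_{[r]}|+U',\qquad\|U'\|_{\psi_2}\le\delta .
\]
The square of the first term is a multiple of the squared norm of a standard Gaussian vector in $\R^r$. The multiple is at most
\[
(1+o(1))\,\frac{a^2\mu^2\alpha^2\gamma_\ell\chi_\ell}{\nu^2}=(1+o(1))\,\frac{a^2}2\cdot\frac{\kappa'(\rho_1)}{\kappa'(\rho_\ell)}\le(1+o(1))\,\frac{a^2}2 .
\]
Here we used \eqref{e:const}, the identity $2\gamma_\ell\chi_\ell=\prod_{j\le L,\,j\ne\ell}\kappa'(\rho_j)$, and $\rho_1\le\rho_\ell$. Since $|a|<1$, it follows that $\E e^{(1+c)Y}\le C$.

Now apply \eqref{e:star}. As $\ip{B_\ell}{\kappa(K_\ell)}\le\Lambda n$, Lemma~\ref{l:reg}(c) gives
\begin{align*}
\log\E\big[e^{\frac12\ip{B_\ell}{\tilde K_{\ell+1}-\bar K_{\ell+1}}}\mid K_\ell\big]
&\le\tfrac12\ip{B_\ell}{\kappa(K_\ell)-\bar K_{\ell+1}}+o(n)\\
&=\tfrac12\ip{B_{\ell-1}}{K_\ell-\bar K_\ell}+o(n).
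\end{align*}
On $\cG$, replacing $K_{\ell+1}$ by $\tilde K_{\ell+1}$ costs $o(n)$. We integrate out the layers $\ell=L,\dots,1$ in turn, keeping at each step the part of $\cG$ that concerns earlier layers. Since $K_1=\bar K_1$, this proves \eqref{e:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}

Write $F^*=F(g^*)$ and $\VS=\VS(S_n)$. We identify a function of $u$ with its vector of values on the sample. We may assume that the frequencies of the finitely many values of $(u,y)$, in each half of the sample, are within $o(1)$ of their means. By \eqref{e:split}, given the hidden layers and $s$, the probability of $\VS$ is $\prod_{i\le n}\Phi(y_is_i)$. Fix a small $\epsilon>0$. Constants that multiply $\epsilon$ below do not depend on it.

\textbf{Step 1: a lower bound on the volume.} Write $g^*=q+\sum_{a=1}^Ac_a\phi_a$, where $\phi_a(u)=\sigma(\theta_a^\top u+b_a)$, $|\theta_a|=1$, $c_a\ne0$ and $V:=\sum_a|c_a|\le\|g^*\|_\cV+\epsilon$. Put
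\[
t_a^2=|c_a|\,\nu\sqrt{N/(d\chi)},
\]
which tends to infinity. Let $\mathcal A$ be the event that, for each $a\le A$, the $a$-th first-layer neuron has weights within $2\sqrt d$ of $t_a\sqrt d\,(\theta_a,0)$ and bias within $1$ of $t_ab_a$.

By the Cameron--Martin formula, shifting a symmetric set by a vector of Cameron--Martin norm $\varrho$ multiplies its Gaussian measure by at least $e^{-\varrho^2/2}$. Therefore
\[
\P(\mathcal A)\ge\exp\big(-\tfrac12n\mu V-o(n)\big).
\]
On $\mathcal A$, the $a$-th neuron contributes $t_a^2\hat\phi_a\hat\phi_a^\top/N$ to $\tilde K_2$, where $|\hat\phi_a-\phi_a|\le C\sqrt n/t_a=o(\sqrt n)$. By the lower bound in Lemma~\ref{l:layer}, it is overwhelming that the other $N-A$ neurons contribute at least $\bar K_2-\delta\Gamma$. Intersecting $\mathcal A$ with this event and with $\cG$ loses at most half of its probability. On the intersection, \eqref{e:prop} for $\ell=2,\dots,L$ and Lemma~\ref{l:data}(d) give
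\[
\Sigma\succeq c\sum_{j\le k}Q_j+\frac{\chi}{\nu^2N}\sum_at_a^2\hat\phi_a\hat\phi_a^\top .
\]
Hence $\hat g=q+\sum_ac_a\hat\phi_a$ has squared Cameron--Martin norm, for $\cN(0,\Sigma)$, at most
\[
O(d^k)+\sum_a\frac{c_a^2\nu^2N}{\chi t_a^2}=n\mu V+o(n).
\]

The matrix $K_{L+1}-\bar K_{L+1}+\delta\Gamma$ is positive semidefinite with trace $O(\delta n)$. So $\Sigma\preceq\Sigma_1+\Sigma_2$, where $\Sigma_1=C\sum_{j\le k}Q_j$ has rank $O(d^k)$ and norm $O(n)$, and $\Sigma_2\succeq0$ has trace $o(n)$. By Anderson's inequality, enlarging the covariance can only decrease the probability of a centered ball. Thus $|s|\le\epsilon\sqrt n$ has probability at least $e^{-Cd^k\log n}=e^{-o(n)}$. Shifting by $\hat g$, we find that $|s-g^*|\le2\epsilon\sqrt n$ has conditional probability at least $\exp(-\frac12n\mu V-o(n))$.

The second derivative of $\log\Phi$ lies in $[-1,0]$. So for such $s$,
\[
\sum_{i\le n}\log\Phi(y_is_i)\ge n\E\log\Phi(yg^*)-C\epsilon n .
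\]
Multiplying the three bounds and letting $\epsilon\to0$, we obtain
\begin{equation}\label{e:lower}
\P(\VS)\ge e^{-nF^*-o(n)} .
\end{equation}

\textbf{Step 2: an upper bound on the volume.} Put $e_i=s_i-g^*(u_i)$. The function $\log\Phi$ has a strictly negative second derivative, and $(u,y)$ takes finitely many values. So there is $c_0>0$ with
\[
\log\Phi(y_is_i)\le\log\Phi(y_ig^*(u_i))+\lambda(u_i,y_i)e_i-2c_0\min(e_i^2,|e_i|).
\]
Let $v=(1-\epsilon)\lambda^{[n]}$. For $i\le n$ and small $\epsilon$,
\[
(\lambda(u_i,y_i)-v_i)e_i\le C\epsilon|e_i|\le c_0\min(e_i^2,|e_i|)+C\epsilon .
\]
By \eqref{e:kkt}, $\ip v{g^*}=(1-\epsilon)n\mu\|g^*\|_\cV+o(n)$. Let $D_{\rm tr}$ and $D_{\rm te}$ be the averages of $\min(e_i^2,1)$ over the training and test points. We have shown that
\begin{equation}\label{e:upper}
\prod_{i\le n}\Phi(y_is_i)\le\exp\big(-nF^*+C\epsilon n+\ip vs-c_0nD_{\rm tr}\big).
\end{equation}
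Proposition~\ref{p:exp} gives $\P(\VS\cap\cG)\le e^{-nF^*+C\epsilon n}$. Since $\cG$ is overwhelming, this and \eqref{e:lower} prove (ii). They also show that $\P(\cG^c\mid\VS)\le e^{-n}$.

Fix $t>0$. The same argument, with $\epsilon$ small compared with $t$, gives
\begin{equation}\label{e:train}
\P\big(\cG\cap\{D_{\rm tr}>t\}\mid\VS\big)\le e^{-cn}.
\end{equation}

\textbf{Step 3: from training points to test points.} Let $\mathcal B=\{D_{\rm te}>D_{\rm tr}+t\}$. The weight $e^{\ip vs}$ in \eqref{e:upper} depends on which points are used for training. We replace it by a weight that does not. Put $\bar v=(1-\epsilon)\lambda^{[p]}$ and
\[
W=\frac{\E[\ind_{\cG\cap\mathcal B}\,e^{(1+\epsilon)\ip{\bar v}s}]}{\E[\ind_\cG\,e^{(1+\epsilon)\ip{\bar v}s}]},
\]
which is a function of the sample. Swap the points $i$ and $n+i$ independently, each with probability $1/2$. This preserves the law of the sample, and it only permutes the coordinates of the tilted law of $s$ that defines $W$. For fixed $s$, Hoeffding's inequality bounds the probability of $\mathcal B$ under the swaps by $e^{-t^2n/2}$. So the mean of $W$, on the event of Lemma~\ref{l:data}, is at most $e^{-t^2n/2}$. Hence $W\le e^{-t^2n/4}$ with probability tending to one.

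Proposition~\ref{p:exp} applies to $(1+\epsilon)\bar v$, with $a=1-\epsilon^2$. It also applies to every fixed multiple of $v-\bar v$, with $a=0$. H\"older's inequality with exponents $1+\epsilon$ and $1+1/\epsilon$ gives
\[
\E\big[\ind_{\cG\cap\mathcal B}\,e^{\ip vs}\big]\le W^{1/(1+\epsilon)}e^{o(n)}\le e^{-t^2n/8+o(n)} .
\]
Take $\epsilon$ small compared with $t^2$. By \eqref{e:lower}, \eqref{e:upper} and \eqref{e:train},
\begin{equation}\label{e:test}
\P\big(\cG\cap\{D_{\rm te}\le2t\}\mid\VS\big)\ge1-e^{-cn}.
\end{equation}

\textbf{Step 4: the test error.} If $D_{\rm te}\le2t$, then
\begin{equation}\label{e:close}
\frac1n\sum_{i>n}|\Phi(s_i)-\Phi(g^*(u_i))|\le\sqrt{2t}.
\end{equation}
Conditioning on $\VS$ does not affect the test coordinates of $\boldsymbol\xi$. By Hoeffding's inequality, the fraction of misclassified test points is within $t$ of $\frac1n\sum_{i>n}\Phi(-y_is_i)$, except with conditional probability $2e^{-2t^2n}$. By \eqref{e:test} and \eqref{e:close}, this fraction is within $t+\sqrt{2t}+o(1)$ of $\varepsilon^*$ for all but an $e^{-cn}$ share of the version space.

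The version space is independent of the test points. For each fixed network, the misclassified fraction is within $t$ of $\Er(f)$, except with probability $2e^{-2t^2n}$ over those points. By Markov's inequality, with probability tending to one this holds for all but an $e^{-t^2n}$ share of the version space. As $t$ is arbitrary, (i) follows.

For $i>n$, we have $\P(f(x_i)>0\mid\VS)=\E[\ind_\cG\Phi(s_i)\mid\VS]+O(e^{-n})$. By \eqref{e:test} and \eqref{e:close}, the average over $i>n$ of $|\P(f(x_i)>0\mid\VS)-\Phi(g^*(u_i))|$ tends to zero in probability. This average is bounded, and its mean given $S_n$ is the quantity in (iii). \qed

\subsection{Proofs of Corollaries~\ref{c:par} and~\ref{c:depth}}

\begin{proof}[Proof of Corollary~\ref{c:par}]
Flipping one coordinate of $u$ and negating $g$ preserves $F$. By uniqueness, $g^*$ is odd in every coordinate, so $g^*=t\,u_1\cdots u_r$. Here $t$ minimizes
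\[
-\log\Phi(t)+\sqrt{2/\pi}\,(\alpha_c/\alpha)\,|t| .
\]
The ratio $\Phi'/\Phi$ is decreasing and equals $\sqrt{2/\pi}$ at zero, which gives both cases. The claim about the vote follows from Theorem~\ref{t:main}(iii), since $\Phi(t)>1/2$. As $\alpha\to\infty$, we have $t\sim\sqrt{2\log\alpha}$ and $\Phi(-t)\sim\Phi'(t)/t$.

For $r=2$ and $k=1$, the identity $u_1u_2=\sigma(u_1+u_2)+\sigma(-u_1-u_2)-1$ gives $\|u_1u_2\|_\cV\le2\sqrt2$. Since $\sigma$ is nondecreasing and $1$-Lipschitz, every unit vector $\theta$ satisfies
\[
|\E[u_1u_2\,\sigma(\theta^\top u+b)]|\le\tfrac12\min(|\theta_1|,|\theta_2|)\le1/(2\sqrt2).
\]
So $\|u_1u_2\|_\cV=2\sqrt2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:depth}]
Adding a layer multiplies $\chi$ by $\kappa'(\rho_{L+1})$. It multiplies $\nu^2$ by strictly more, because
\[
\kappa_{L+2}=\kappa(\rho_{L+1})+\kappa'(\rho_{L+1})(\kappa_{L+1}-\rho_{L+1})+\sum_{j\ge2}\frac{\kappa^{(j)}(\rho_{L+1})}{j!}(\kappa_{L+1}-\rho_{L+1})^j,
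\]
and the last sum has positive Taylor coefficients above degree $k$. So $\mu$ increases with $L$. If $0<P(u)<1$ for all $u$, the first term of $F$ is coercive, with unique minimizer $\Phi^{-1}(P(u))$. Hence $g^*\to\Phi^{-1}(P)$ as $\mu\to0$, and $\varepsilon^*\to2\E[P(1-P)]$.
\end{proof}

\end{document}
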